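# Sharp Approximation Thresholds for Assortment Planning with Totally Unimodular Constraints and a Fixed Number of Nests or Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the multinomial logit model (MNL), assortment optimization with totally unimodular constraints is a linear program. We determine how much of this tractability survives in choice models that aggregate the offered products into a fixed number $d$ of nests or customer classes. We assume nonnegative revenues, substitutable products, and mild continuity, growth and computability conditions. To each such model we attach an explicit number $\Gamma\in[1,\infty]$. Every approximation ratio above $\Gamma$ is attainable in polynomial time. Every ratio below $\Gamma$ would give a constant factor approximation for treewidth. The latter is NP-hard under the Small Set Expansion Hypothesis and, according to recent preprints, without that hypothesis. The threshold is $d$ for a mixture of $d$ logits. For the nested and cross-nested logit models, it is $d^{1-\gamma}$ if all nests have the same dissimilarity parameter $\gamma\in(0,1]$, and it is infinite if two of these parameters differ. Independently of the hardness of treewidth, we show that every smooth model in the class either reduces to MNL by rescaling, or is NP-hard to optimize exactly and has no polynomial size linear description of its achievable purchase probabilities.

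---

A firm can rarely offer an arbitrary set of products. Its shelves are limited, each item needs a single price, and some items must be accompanied by others. Davis, Gallego and Topaloglu (2013) observe that many such rules have totally unimodular constraint matrices, and they prove that one linear program handles all of them when customers follow MNL. Their paper ends by asking for other choice models with this property. They single out the nested logit model, for which their transformation produces a nonconvex program.

The question matters because firms turn to nested and mixed logit models when the substitution pattern of MNL fits poorly, often with only a few nests or classes. Under a capacity constraint, this refinement costs little, since approximation schemes are available. We show that under general totally unimodular constraints it has a definite cost, which can be read off the choice probabilities.

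**Main Contributions.** We consider models in which an offered product $j$ is purchased with probability $\sum_{k=1}^d v_{jk}/D_k(V)$. Here $v_{jk}$ is the weight of the product in nest or class $k$, and $V$ is the vector of total offered weights. The functions $D_1,\ldots,D_d$ are fixed and define the model. They are continuous, nondecreasing, efficiently computable and of bounded elasticity. Revenues are nonnegative. We define

$$\Gamma=\sup_X\ \mathbb E\left[\max_{1\le k\le d}\frac{D_k(X)}{D_k(\mathbb E X)}\right],\tag{1}$$

where $X$ ranges over the finitely supported random vectors in $(0,\infty)^d$.

First, we show that $\Gamma$ is the approximation threshold of the model, provided that treewidth has no polynomial time constant factor approximation. When $\Gamma$ is finite, polynomially many linear programs yield the ratio $(1+\epsilon)\Gamma$. In the other direction, we convert any algorithm with a ratio below $\Gamma$ into a constant factor approximation for treewidth. One reduction covers all models, since it uses an arbitrary distribution in (1) as its gadget.

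Second, we evaluate $\Gamma$ for the standard models.

| Choice model | $\Gamma$ |
|---|---|
| MNL | $1$ |
| Mixture of $d$ logits | $d$ |
| Nested or cross-nested logit, $d$ nests, common parameter $\gamma\in(0,1]$ | $d^{1-\gamma}$ |
| Nested or cross-nested logit, parameters in $(0,1]$ not all equal | $\infty$ |

Under the same hypothesis on treewidth, the best possible guarantee for a mixture is therefore obtained by solving the MNL linear program once for each class. Two nests with parameters $0.8$ and $0.9$ already rule out every constant ratio.

Third, we answer the question about linear programs for all models in the class whose functions $D_k$ are three times continuously differentiable. Unless these functions are multiples of one affine function, exact optimization is NP-hard. Moreover, describing the achievable purchase probabilities of $n$ products can then take $2^{\Omega(\sqrt n)}$ linear inequalities. The last bound needs no complexity assumption.

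All lower bounds concern the worst case over totally unimodular matrices. Particular constraint families can be easier.

**Related Literature.** Sumida et al. (2021) extend the work of Davis et al. (2013) to a tradeoff between revenue and utility. For the nested logit model with dissimilarity parameters at most one, Davis et al. (2014) solve the unconstrained problem, while Gallego and Topaloglu (2014) and Feldman and Topaloglu (2015) handle cardinality constraints within and across nests. Segev (2022) gives an approximation scheme under a capacity constraint. Désir et al. (2022) give such schemes for a fixed number of nests or classes, and show that mixtures are hard to approximate when the number of classes grows. Exact optimization is NP-hard for two logit classes (Rusmevichientong et al. 2014) and for the cross-nested logit model (Le and Mai 2023).

The closest hardness result is that of Désir et al. (2020), who obtain polynomial inapproximability under totally unimodular constraints for the Markov chain model. The dimension of that model grows with the instance. We know of no earlier constant factor hardness for a fixed number of nests or classes. Berbeglia et al. (2021) show that offering products fractionally can raise the unconstrained revenue of a mixture of $d$ logits by a factor of $d$, and by no more. Their upper bound uses the best single class, as we do in Section 2.1.

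Our algorithm uses the grid method for low rank objectives of Papadimitriou and Yannakakis (2000), Goyal and Ravi (2013) and Mittal and Schulz (2013). The first of these papers also uses graph bisection to prove hardness for cuts with two objectives. The principle of turning the gap of a relaxation into a matching hardness result is familiar from Raghavendra (2008). The recursion that builds tree decompositions from separators is due to Robertson and Seymour (1995). In Section 3.2 we extract many quadratic terms from a single square by using geometric coefficients, an idea that Pardalos and Vavasis (1991) and Matsui (1996) use for general polytopes. The bound on linear programs follows the approach of Fiorini et al. (2015).

**Organization.** Section 1 defines the models and proves the threshold theorem. Section 2 computes the thresholds of the mixed, nested and cross-nested logit models. Section 3 treats approximation schemes, exact solutions and a growing number of nests. Section 4 concludes.

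## 1 Problem Formulation and Main Result

We use the word *channel* for a nest or a customer class. A *channel model* consists of an integer $d\ge1$ and functions $D_1,\ldots,D_d:\mathbb R_+^d\to\mathbb R_+$ with the following properties. Throughout, a fraction with numerator zero is zero.

- **(A1)** Each $D_k$ is continuous and nondecreasing.
- **(A2)** We have $D_k(V)>0$ whenever $V_k>0$, and $\sum_k V_k/D_k(V)\le1$.
- **(A3)** For some constant $L$, we have $D_k(tV)\le t^LD_k(V)$ for all $t\ge1$.
- **(A4)** For rational $V$ with $V_k>0$, the value $D_k(V)$ can be computed to relative error $2^{-p}$ in time polynomial in $p$ and the encoding length of $V$.

Property (A1) makes the products substitutes, and (A2) makes the purchase probabilities sum to at most one. In particular, $D_k(V)\ge V_k$. MNL is the case $d=1$, $D_1(V)=1+V$.

The model is fixed. An instance specifies a set $N$ of $n$ products, rational weight vectors $v_j=(v_{j1},\ldots,v_{jd})\ge0$, rational revenues $r_j\ge0$, a totally unimodular matrix $A$ and an integer vector $b$. We let $\mathcal Q=\{x\in[0,1]^n:Ax\le b\}$, which we assume is nonempty. The feasible assortments are $\mathcal F=\mathcal Q\cap\{0,1\}^n$, and these are the vertices of $\mathcal Q$. For $x\in\mathcal Q$, we define

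$$V(x)=\sum_{j\in N}v_jx_j,\qquad W(x)=\sum_{j\in N}r_jv_jx_j,\qquad P_j(x)=\sum_{k=1}^d\frac{v_{jk}x_j}{D_k(V(x))}.$$

With $f(V,W)=\sum_kW_k/D_k(V)$, the expected revenue is $R(x)=\sum_jr_jP_j(x)=f(V(x),W(x))$. The assortment problem is

$$z^*=\max_{x\in\mathcal F}R(x).\tag{2}$$

For $\alpha\ge1$, an *$\alpha$-approximation* is a polynomial time algorithm that returns $x\in\mathcal F$ with $R(x)\ge z^*/\alpha$.

Recall that a tree decomposition of a graph $G$ assigns a bag of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing a given vertex must form a nonempty subtree. The treewidth $\operatorname{tw}(G)$ is the smallest possible size of a largest bag, minus one.

**Theorem 1.** *Fix a channel model and let $\Gamma$ be given by (1).*

*(a) If $\Gamma<\infty$, then problem (2) has a $(1+\epsilon)\Gamma$-approximation for every $\epsilon>0$, with running time polynomial in the input length and $1/\epsilon$.*

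*(b) Suppose that problem (2) has an $\alpha$-approximation for some $\alpha<\Gamma$, even only on instances in which each product has positive weight in exactly one channel. Then there are a constant $C$ and a polynomial time algorithm that finds, for every graph $G$, a tree decomposition with bags of size at most $C(\operatorname{tw}(G)+1)$.*

We call the statement that no algorithm as in the conclusion of (b) exists *Hypothesis (T)*. Wu et al. (2014) prove that approximating treewidth within any constant factor is NP-hard under the Small Set Expansion Hypothesis of Raghavendra and Steurer (2010). Bonnet (2026) proves the same NP-hardness without that hypothesis, building on the hardness of uniform sparsest cut in OpenAI (2026). By this result, (T) follows from $\mathrm P\ne\mathrm{NP}$. Since the last two works are preprints, we keep (T) explicit. The proof of Theorem 1 does not use any of these results.

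We begin with the algorithm.

*Proof of Theorem 1(a).* We first bound the loss from rounding. Let $x$ be a random element of $\mathcal F$ with mean $\bar x$, and let $\rho$ be the largest value of $R$ on its support. For $\eta>0$, put $X=V(x)+\eta\mathbf 1$. By linearity of $W$ and by (A1),

$$f(\mathbb EX,W(\bar x))=\mathbb E\sum_k\frac{W_k(x)}{D_k(X)}\,\frac{D_k(X)}{D_k(\mathbb EX)}\le\mathbb E\left[R(x)\max_k\frac{D_k(X)}{D_k(\mathbb EX)}\right]\le\Gamma\rho.$$

Letting $\eta\to0$ gives

$$R(\bar x)\le\Gamma\rho.\tag{3}$$

Let $\delta$ be the reciprocal of a positive integer. For each channel $k$, form a grid consisting of zero and a geometric progression with ratio $1+\delta$. The progression starts at the least positive $v_{jk}$ and stops once it reaches $\sum_jv_{jk}$. It is empty if all $v_{jk}$ are zero. For each $U$ in the product of these grids, solve the linear program

$$\max\Big\{\sum_{k:\,U_k>0}\frac{W_k(x)}{\hat D_k(U)}\ :\ x\in\mathcal Q,\ V(x)\le U\Big\},\tag{4}$$

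where $\hat D_k(U)$ is a rational number within a factor $1+\delta$ of $D_k(U)$. If (4) is feasible, write an optimal solution as a convex combination of at most $n+1$ vertices of $\mathcal Q$. This takes polynomial time; see Schrijver (1986). Evaluate $R$ within a factor $1+\delta$ at all vertices obtained, and return the best. Since $d$ is fixed, the running time is polynomial in the input length and $1/\delta$.

Let $x^*$ be optimal for (2). Some grid point satisfies $V(x^*)\le U\le(1+\delta)V(x^*)$. For this $U$, the point $x^*$ is feasible for (4), so the optimal solution $\bar x$ of (4) satisfies

$$R(\bar x)\ge f(U,W(\bar x))\ge(1+\delta)^{-2}f(U,W(x^*))\ge(1+\delta)^{-L-2}z^*.$$

The first inequality uses (A1), and the last uses (A1) and (A3). By (3), the returned assortment has revenue at least $(1+\delta)^{-L-4}z^*/\Gamma$. It remains to take $\delta$ of order $\epsilon/(L+4)$. $\square$

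The lower bound requires three lemmas. The first lets us design the functions $V$ and $W$ directly.

**Lemma 2.** *Let $\mathcal F_0=\{\xi\in\{0,1\}^p:A_0\xi\le b_0\}$, with $A_0$ totally unimodular and $b_0$ integer. Let $\tilde V,\tilde W:\mathbb R^p\to\mathbb R^d$ be rational affine maps with $\tilde V>0$ and $\tilde W\ge0$ on $[0,1]^p$. In polynomial time, we can construct an instance with $2dp$ products whose feasible assortments $x$ correspond bijectively to the points $\xi\in\mathcal F_0$, with $V(x)=\tilde V(\xi)$ and $W(x)=\tilde W(\xi)$. Each product has positive weight in exactly one channel, and only the revenues depend on $\tilde W$.*

*Proof.* An affine function $c_0+\sum_ic_i\xi_i$ with minimum $\nu$ on the cube equals

$$\sum_{i=1}^p\Big[\big(\max\{c_i,0\}+\nu/p\big)\,\xi_i+\big(\max\{-c_i,0\}+\nu/p\big)\,(1-\xi_i)\Big].$$

Hence $\tilde V_k$ is a positive combination of the $2p$ literals $\xi_i$ and $1-\xi_i$, and $\tilde W_k$ is a nonnegative combination of them. Create one product for each literal and each channel $k$. Its weight in channel $k$ is the coefficient of the literal in $\tilde V_k$, and its other weights are zero. Its revenue is the coefficient of the literal in $\tilde W_k$ divided by this weight.

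Identify $\xi_i$ with the decision for the product of literal $\xi_i$ in channel 1, and impose $A_0\xi\le b_0$. Tie every other product to its literal by an equation $x_j-\xi_i=0$ or $x_j+\xi_i=1$. Each equation is obtained by appending a signed unit row and then a unit column. These operations preserve total unimodularity, as does writing an equation as two inequalities. $\square$

The next two lemmas are standard facts about treewidth, which we prove in the form that we need.

**Lemma 3.** *Let $H$ be a graph with $\operatorname{tw}(H)<w$, let $T$ be a set of its vertices, and let $q\ge1$. There is a set $Z_0$ of at most $qw$ vertices such that each component of $H-Z_0$ contains at most $|T|/q$ vertices of $T$.*

*Proof.* Root a tree decomposition with bags of size at most $w$, and start with all vertices unmarked. As long as possible, choose a deepest node whose subtree contains more than $|T|/q$ unmarked vertices of $T$. Add its bag to $Z_0$ and mark all vertices in its subtree. There are at most $q$ steps.

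A component of $H-Z_0$ is either never marked or marked entirely in one step. In the first case, the bound holds because the procedure has stopped. In the second case, the component lies in the subtree of one child of the chosen node, and the bound holds because that node was deepest. $\square$

A *split* of $(H,T)$ is a partition $(S_1,Z,S_2)$ of the vertices of $H$ such that no edge joins $S_1$ to $S_2$ and

$$|Z|<\min\{|S_1\cap T|,\ |S_2\cap T|\}.$$

**Lemma 4.** *Let $K$ be a positive integer. Suppose that a polynomial time procedure, given $(H,T,w)$ with $|T|=Kw$, finds a split whenever $\operatorname{tw}(H)<w$. Then a tree decomposition of any graph $G$ with bags of size at most $2K(\operatorname{tw}(G)+1)$ can be found in polynomial time.*

*Proof.* Fix $w$. We describe a recursion that takes an induced subgraph $H$ of $G$ and a vertex set $T$ with $|T|<Kw$, and returns a decomposition of $H$ whose root bag contains $T$. The first call is $(G,\emptyset)$.

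If $H$ has at most $Kw$ vertices, return a single bag. Otherwise, add vertices of $H$ to $T$ until $|T|=Kw$ and run the procedure, aborting if it does not return a split. For $i=1,2$, recurse on the subgraph induced by $S_i\cup Z$ with the set $(S_i\cap T)\cup Z$. This set has fewer than $Kw$ elements by the definition of a split. Attach the two resulting roots to a new root with bag $T\cup Z$. The result is a tree decomposition of $H$ with bags of size at most $2Kw$.

Every call that runs the procedure adds at least one vertex to $T$. The vertices that can still be added in its two subcalls form the disjoint sets $S_1\setminus T$ and $S_2\setminus T$. Thus each vertex of $G$ is added at most once, and the number of calls is linear. If $w>\operatorname{tw}(G)$, no call aborts. We try $w=1,2,\ldots$ and stop at the first success. $\square$

We now use an assortment algorithm to find splits. An assortment will label each vertex with a point of a distribution from (1). High revenue requires a real mixture of labels. Boundaries between labels force the firm to offer additional weight that earns nothing, so high revenue also requires a small boundary.

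*Proof of Theorem 1(b).* **Constants.** Since $\alpha<\Gamma$ and the $D_k$ are continuous, there are positive rational vectors $X^1,\ldots,X^s$, positive probabilities $\lambda_1,\ldots,\lambda_s$ and channels $k(1),\ldots,k(s)$ such that

$$\sum_{i=1}^s\lambda_i\frac{D_{k(i)}(X^i)}{D_{k(i)}(\bar X)}>\alpha,\qquad\text{where }\bar X=\sum_i\lambda_iX^i.$$

Let $W^i$ be zero outside coordinate $k(i)$, and let that coordinate be a positive rational number slightly below $D_{k(i)}(X^i)$. Then $f(X^i,W^i)<1$ for all $i$, whereas $f(\bar X,\sum_i\lambda_iW^i)>\alpha$. For a probability vector $\mu$ and a number $\kappa\ge0$, define

$$\varphi(\mu,\kappa)=f\Big(\sum_i\mu_iX^i+\kappa\mathbf 1,\ \sum_i\mu_iW^i\Big).$$

This function is continuous and is nonincreasing in $\kappa$. Since $D_k(V)\ge V_k$, it is at most $\max_i\|W^i\|_1/\kappa$. We can therefore fix integers $q\ge3$ and $\Lambda\ge1$ such that

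- (i) $\varphi(\mu,\kappa)>\alpha$ if $\kappa\le1/q$ and $|\mu_i-\lambda_i|\le1/q$ for all $i$;
- (ii) $\varphi(\mu,\kappa)<1$ if $\mu_i\ge1-2/q$ for some $i$;
- (iii) $\varphi(\mu,\kappa)<1$ if $\kappa\ge\Lambda$.

Put $K=2\Lambda sq^3$. All these quantities depend only on the model and on $\alpha$. By Lemma 4, it suffices to find a split of $(H,T)$ when $|T|=Kw$ and $\operatorname{tw}(H)<w$.

**The instance.** For each vertex $u$ of $H$, take binary variables $y_{u1},\ldots,y_{us}$ and $c_{u1},\ldots,c_{u,s-1}$, subject to

$$\begin{aligned}&\sum_{i=1}^sy_{ui}=1&&\text{for all }u,\\&\sum_{t\le i}y_{ut}-\sum_{t\le i}y_{u't}-c_{u'i}\le0&&\text{for all ordered adjacent pairs }(u,u')\text{ and all }i<s.\end{aligned}\tag{5}$$

We say that $u$ has label $i$ if $y_{ui}=1$. The inequalities force $c_{u'i}=1$ when $u'$ has a label above $i$ and a neighbor with label at most $i$.

To see that (5) is totally unimodular, form a directed tree as follows. For each $u$, a path with arcs $y_{u1},\ldots,y_{us}$ leaves a common root. From the head of $y_{ui}$, for $i<s$, an arc $c_{ui}$ leads to a new leaf. Each row of (5) is the signed incidence vector of a path in this tree. The matrix is thus the transpose of a network matrix, and it is totally unimodular; see Schrijver (1986, Chapter 19).

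Define

$$\mu_i=\frac1{|T|}\sum_{u\in T}y_{ui},\qquad\kappa=\frac{1+\sum_{u,i}c_{ui}}{sq^2w}.$$

Apply Lemma 2 with $\tilde V=\sum_i\mu_iX^i+\kappa\mathbf 1$ and $\tilde W=\sum_i\mu_iW^i$. The feasible assortments of the resulting instance are the solutions of (5), and their revenues are $\varphi(\mu,\kappa)$.

**The optimal revenue exceeds $\alpha$.** Take $Z_0$ from Lemma 3. List the components of $H-Z_0$ in any order, followed by $Z_0$, and call these sets pieces. Each piece contains at most $|T|/q$ vertices of $T$. For $Z_0$, this follows from $K\ge q^2$.

Give all vertices of a piece the least label $i$ such that the fraction of $T$ lying in this piece and the earlier ones is at most $\lambda_1+\cdots+\lambda_i$. Then

$$0\le\sum_{t\le i}\lambda_t-\sum_{t\le i}\mu_t\le\frac1q\qquad\text{for all }i,$$

so $|\mu_i-\lambda_i|\le1/q$. The vertices of $Z_0$ receive label $s$. Consequently, a vertex outside $Z_0$ has no neighbor with a smaller label. We can satisfy (5) by setting $c_{ui}=1$ exactly for $u\in Z_0$, which gives

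$$\kappa\le\frac{1+(s-1)qw}{sq^2w}\le\frac1q.$$

By (i), we have $z^*>\alpha$.

**Recovering a split.** The $\alpha$-approximation returns a solution of (5) with revenue above one. By (iii), this solution has $\kappa<\Lambda$, and hence

$$\sum_{u,i}c_{ui}<\Lambda sq^2w=\frac{|T|}{2q}.$$

By (ii), it has $\mu_i<1-2/q$ for every $i$. Let $i$ be the first index with $\mu_1+\cdots+\mu_i\ge1/q$. This sum is less than $1-1/q$, so $i<s$.

Let $S_1$ be the set of vertices with label at most $i$. Let $Z$ be the set of vertices $u\notin S_1$ with $c_{ui}=1$, and let $S_2$ contain the remaining vertices. By (5), no edge joins $S_1$ to $S_2$. Furthermore,

$$|Z|<\frac{|T|}{2q},\qquad|S_1\cap T|\ge\frac{|T|}q,\qquad|S_2\cap T|>\frac{|T|}q-|Z|>\frac{|T|}{2q}.$$

Thus $(S_1,Z,S_2)$ is a split. $\square$

## 2 Applications

By Theorem 1, finding the approximation threshold of a model amounts to evaluating (1). We carry this out for the most common extensions of MNL. All model parameters below are fixed rational numbers.

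### 2.1 Mixtures of Logit Models

Suppose that a customer belongs to class $k$ with probability $\theta_k>0$ and then follows MNL with the weights $v_{jk}\ge0$. This is the channel model $D_k(V)=(1+V_k)/\theta_k$, which satisfies (A1)–(A4) with $L=1$.

**Proposition 5.** *For a mixture of $d$ logits, $\Gamma=d$.*

*Proof.* Each of the $d$ ratios $(1+X_k)/(1+\mathbb EX_k)$ has mean one. Bounding their maximum by their sum gives $\Gamma\le d$. Conversely, let $X=\mathbf 1+te_I$, where $e_I$ is a uniformly random unit coordinate vector. The maximum in (1) equals $(2+t)/(2+t/d)$, which tends to $d$ as $t\to\infty$. $\square$

Here the threshold is attained without a grid. Solve the linear program of Davis et al. (2013) for each class, and keep the best of the $d$ assortments. Some class contributes at least $z^*/d$ to the optimum and all contributions are nonnegative, so the ratio is at most $d$. Under (T), no polynomial time algorithm has a smaller ratio. By Theorem 1(b), this remains true when the classes consider disjoint sets of products and interact only through the constraints.

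### 2.2 Nested and Cross-Nested Logit Models

Given dissimilarity parameters $\gamma_1,\ldots,\gamma_d\in(0,1]$, a customer selects nest $k$ with probability $V_k^{\gamma_k}/(1+\sum_lV_l^{\gamma_l})$. She then buys an offered product $j$ with probability $v_{jk}/V_k$. Thus

$$D_k(V)=V_k^{1-\gamma_k}\Big(1+\sum_{l=1}^dV_l^{\gamma_l}\Big),\tag{6}$$

with $0^0=1$, and (A1)–(A4) hold with $L=2$. The cross-nested logit model allows arbitrary weight vectors, whereas the nested logit model puts each product in one nest. Theorem 1(a) covers the former and Theorem 1(b) needs only the latter, so the two models have the same threshold.

**Proposition 6.** *For the model (6), $\Gamma=d^{1-\gamma}$ if $\gamma_1=\cdots=\gamma_d=\gamma$, and $\Gamma=\infty$ otherwise.*

*Proof.* Suppose first that all parameters equal $\gamma$. Given $X$, put $Y_k=X_k/\mathbb EX_k$ and $Y_*=\max_{1\le k\le d}Y_k$, so that $\mathbb EY_*\le d$. Also put $Y_0=1$. Let $\pi_0,\ldots,\pi_d$ be probabilities proportional to $1,(\mathbb EX_1)^\gamma,\ldots,(\mathbb EX_d)^\gamma$. Then

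$$\max_k\frac{D_k(X)}{D_k(\mathbb EX)}=Y_*^{1-\gamma}\sum_{l=0}^d\pi_lY_l^\gamma.$$

Hölder's inequality gives $\mathbb E[Y_*^{1-\gamma}Y_l^\gamma]\le(\mathbb EY_*)^{1-\gamma}(\mathbb EY_l)^\gamma\le d^{1-\gamma}$ for every $l$. Hence $\Gamma\le d^{1-\gamma}$.

For the reverse inequality, take $X=\eta(e_I+\eta\mathbf 1)$ with $I$ uniform, and let $\eta\to0$. Then $Y_*\to d$, and the factor in parentheses in (6) tends to one at both $X$ and $\mathbb EX$.

Now suppose that $\gamma_1<\gamma_2$. For $t>1$, let $X=t\mathbf 1$ with probability $1/t$ and $X=\mathbf 1$ otherwise. Then $\mathbb EX\le2\cdot\mathbf 1$ and $D_1(t\mathbf 1)\ge t^{1-\gamma_1+\gamma_2}$. It follows that $\Gamma\ge t^{\gamma_2-\gamma_1}/D_1(2\cdot\mathbf 1)$, which is unbounded in $t$. $\square$

For example, two nests with $\gamma=1/2$ have threshold $\sqrt2$. When the parameters are unequal but close, the distributions used to obtain a large lower bound have a very wide range of weights. This explains how the threshold can be discontinuous in the parameters.

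Theorem 1 also applies to a multilevel nested logit model on a fixed tree of nests with parameters in $(0,1]$. Its channels are the lowest nests. If $T_g$ denotes the total weight entering nest $g$, then $D_k$ is the root denominator times the product of $T_g^{1-\gamma_g}$ along the path to $k$. Finite mixtures of channel models are covered as well, by listing the channels of all components and dividing each $D_k$ by the probability of its component.

## 3 Extensions of the Theory

We now identify the models with threshold one and the smooth models that can be solved exactly. We then show that the number of channels has to be fixed in Theorem 1(a).

### 3.1 Models with Approximation Schemes

**Proposition 7.** *A channel model has $\Gamma=1$ if and only if $D_k=D/\theta_k$ for a concave function $D$ and positive constants $\theta_1,\ldots,\theta_d$. Such models have a fully polynomial time approximation scheme. Under (T), no other channel model has a polynomial time approximation scheme.*

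*Proof.* A constant $X$ shows that $\Gamma\ge1$ for every model. If $D_k=D/\theta_k$ with $D$ concave, then Jensen's inequality gives $\Gamma\le1$.

Conversely, let $\Gamma=1$. Then $\mathbb ED_k(X)\le D_k(\mathbb EX)$ for all $X$, so each $D_k$ is concave. On the open orthant, these functions are therefore locally Lipschitz and almost everywhere differentiable. Take a point $V$ where all of them are differentiable and a direction $h$, and put $t_k=h\cdot\nabla\log D_k(V)$. If $X=V\pm\epsilon h$ with equal probabilities, the expectation in (1) is

$$1+\frac\epsilon2\Big(\max_kt_k-\min_kt_k\Big)+o(\epsilon).$$

Hence all $t_k$ are equal. Each function $\log D_k-\log D_1$ is locally Lipschitz with gradient zero almost everywhere, so it is constant. Continuity extends the proportionality to the boundary. The algorithmic statements follow from Theorem 1. $\square$

In these models, $P_j(x)=(\theta\cdot v_j)x_j/D(V(x))$. Under (T), a channel model can thus have an approximation scheme only if it satisfies independence of irrelevant alternatives among the products.

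### 3.2 Models with Exact Linear Programs

The *sales polytope* of an instance is the convex hull of the vectors $(P_j(x))_{j\in N}$ over $x\in\mathcal F$. It does not depend on the revenues, and problem (2) maximizes a linear function over it. A *linear formulation* is a polyhedron that has the sales polytope as a linear image. Its size is its number of inequalities. The linear program of Davis et al. (2013) is a linear formulation for MNL.

We call a channel model *linear fractional* if $D_k(V)=(\beta_0+\beta\cdot V)/\theta_k$ for all $k$, with $\theta_k>0$. In this case

$$R(x)=\frac{\sum_jr_j(\theta\cdot v_j)x_j}{\beta_0+\sum_j(\beta\cdot v_j)x_j},$$

which is an MNL revenue after rescaling weights and revenues. The result of Davis et al. (2013) gives a polynomial time algorithm and a linear formulation of polynomial size. (If $\beta_0=0$, apply their transformation on each face $x_j=1$ with $v_j\ne0$ and take the convex hull, adding the origin if some feasible assortment has zero weight.) Among smooth models, there are no other cases.

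**Theorem 8.** *Fix a channel model that is not linear fractional and whose functions $D_k$ are three times continuously differentiable on $(0,\infty)^d$. Then finding an optimal solution of problem (2) is NP-hard. Moreover, for infinitely many $n$, there is an instance with $n$ products for which every linear formulation has size $2^{\Omega(\sqrt n)}$. Both statements hold when each product has positive weight in exactly one channel.*

The theorem applies even to a single nest with $\gamma<1$, where $\Gamma=1$. The proof shows that curvature of either sign in a level set of the revenue can enforce logical negation. Consider binary vectors $\xi=(y,y',u)$ with the precedence constraints

$$u_{ij}\le y_i,\qquad u_{ij}\le y'_j\qquad\text{for all }i,j\in\{1,\ldots,m\}.\tag{7}$$

These constraints are totally unimodular. We call $\xi$ *clean* if $y'=\mathbf 1-y$ and $u_{ij}=y_iy'_j$ for all $i,j$.

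**Lemma 9.** *For each $\sigma\in\{-1,1\}$ and integer $M\ge9$, there are integer affine functions $\ell$ and $a$, computable in time polynomial in $m$ and $\log M$, such that $\Phi=\sigma\ell^2+a$ has the following properties on the binary solutions of (7). It is nonpositive, it is zero at clean points, and it is at most $-M$ when $y'\ne\mathbf 1-y$.*

*Proof.* For $\sigma=-1$, take $\ell=\sum_iM^i(y_i+y'_i-1)$ and $a=0$. Then $\ell$ is a multiple of $M$ that vanishes exactly when $y'=\mathbf 1-y$.

For $\sigma=1$, take

$$\ell=\sum_iM^i(y_i-y'_i),\qquad a=-\sum_jM^{2j}+2\sum_{i<j}M^{i+j}\big(2u_{ij}+2u_{ji}-y_i-y'_i\big).$$

Since $\Phi$ is nondecreasing in $u$, it suffices to consider $u_{ij}=y_iy'_j$. The identity

$$(y_i-y'_i)(y_j-y'_j)+2y_iy'_j+2y_jy'_i-y_i-y'_i=(y_i+y'_i)(y_j+y'_j-1)$$

then gives

$$\Phi=\sum_j\Big[M^{2j}\big((y_j-y'_j)^2-1\big)+2(y_j+y'_j-1)\sum_{i<j}M^{i+j}(y_i+y'_i)\Big].$$

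The $j$th term is zero if $y_j\ne y'_j$. Otherwise it is at most $-M^{2j}+4M^{2j}/(M-1)\le-M^{2j}/2\le-M$. $\square$

*Proof of Theorem 8.* **A curved level set.** We first find rational $V^0>0$, $h\in\mathbb R^d$, $z>0$ and $\omega\ge0$, together with channels $k$ and $l$, such that

$$g(t)=D_k(V^0+th)\Big(z-\frac{\omega}{D_l(V^0+th)}\Big)$$

satisfies $g(0)>0$ and $g''(0)\ne0$.

If some $D_k$ is not affine, choose $V^0$ and $h$ with $h^\top\nabla^2D_k(V^0)h\ne0$, and take $l=k$, $z=1$ and $\omega=0$.

Otherwise, there are two affine functions $D_k$ and $D_l$ that are not proportional, and we may assume that $D_l$ is not constant. The ratio $\psi=D_k/D_l$ is not constant either. Choose $V^0$ and $h$ so that the derivatives $\psi'$ and $D_l'$ in direction $h$ are both nonzero at $V^0$. Differentiating $\psi D_l=D_k$ twice gives $\psi''=-2\psi'D_l'/D_l\ne0$ there. Take $\omega=1$ and $z>1/D_l(V^0)$, so that $g''(0)=-\psi''\ne0$.

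In both cases, we can write

$$g(t)=g(0)+g'(0)t-\sigma\zeta t^2+O(|t|^3)$$

with $\zeta>0$ and $\sigma\in\{-1,1\}$. Here and below, implicit constants depend only on the model.

**Encoding a quadratic function.** Apply Lemma 9 with this $\sigma$ and $M=9m^2$. Let $c(\xi)$ be a rational affine function, and let the integer $B\ge1$ bound $|\ell|$ and $|a|+|c|$ on the cube. For a small rational $\epsilon>0$, use (A4) to evaluate $g$ at $0$ and $\pm\epsilon$ with error at most $\epsilon^3$. Central differences give rational estimates $g_0$, $g_1$ and $\hat\zeta$ of $g(0)$, $g'(0)$ and $\zeta$, with errors $O(\epsilon^3)$, $O(\epsilon^2)$ and $O(\epsilon)$. Define

$$\tilde V(\xi)=V^0+\epsilon\,\ell(\xi)h,\qquad\tilde W_k(\xi)=g_0+g_1\epsilon\,\ell(\xi)+\hat\zeta\epsilon^2\big(a(\xi)+c(\xi)\big).$$

Set $\tilde W_l=\omega$ if $l\ne k$, and set the other coordinates of $\tilde W$ to zero. If $\epsilon B$ is below a suitable constant, then Lemma 2 applies with the constraints (7). The revenue of the resulting instance satisfies $R-z=(\tilde W_k-g(\epsilon\ell))/D_k(\tilde V)$. Therefore

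$$\frac{D_k(\tilde V(\xi))}{\zeta\epsilon^2}\big(R(\xi)-z\big)=\Phi(\xi)+c(\xi)+O(\epsilon B^3).\tag{8}$$

**NP-hardness.** Given a graph with vertices $\{1,\ldots,m\}$ and edge set $E$, and an integer $1\le\tau\le m^2$, it is NP-complete to decide whether some cut has at least $\tau$ edges. Take

$$c(\xi)=\sum_{\{i,j\}\in E}(u_{ij}+u_{ji})-\tau+\tfrac12.$$

Choose $\epsilon$ to be a small constant multiple of $B^{-3}$, so that the error in (8) is less than $1/2$ in absolute value. The instance is constructed in polynomial time.

If $y'\ne\mathbf 1-y$, then $\Phi+c\le-M+m^2<-1/2$. If $y'=\mathbf 1-y$, then $\Phi+c$ is at most the size of the cut defined by $y$, minus $\tau$, plus $1/2$, with equality at the clean point. By (8), an assortment with revenue above $z$ exists exactly when some cut has at least $\tau$ edges, and every such assortment exhibits one. Thus an optimal assortment decides the cut problem.

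**Size of linear formulations.** For $I\subseteq\{1,\ldots,m\}$, take

$$c_I(\xi)=-1+\sum_{i\in I}y_i-\sum_{i,j\in I,\ i\ne j}(y_i-u_{ij}),$$

where the last sum is over ordered pairs. On (7) we have $c_I\le m$. If $y'=\mathbf 1-y$, then $y_i-u_{ij}\ge y_iy_j$, so $c_I\le-(1-\sum_{i\in I}y_i)^2$, with equality at the clean point. It follows that $\Phi+c_I\le0$ at all feasible points. At the clean point $\xi_J$ whose vector $y$ is the indicator of a set $J$, we have $\Phi+c_I=-(1-|I\cap J|)^2$.

Fix $m$ and use the same $\epsilon$ for all $I$. By Lemma 2, the resulting instances differ only in their revenues. Their objectives $R_I$ are therefore linear functions on one sales polytope. By (8), the inequalities $R_I\le z+\epsilon^{5/2}$ are valid for this polytope when $\epsilon$ is small. Their scaled slacks satisfy

$$\lim_{\epsilon\to0}\frac{D_k(V^0)}{\zeta\epsilon^2}\big(z+\epsilon^{5/2}-R_I(\xi_J)\big)=(1-|I\cap J|)^2.\tag{9}$$

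We use two known facts. If a polytope is a linear image of a polyhedron with $t$ inequalities, then any matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $t+1$ (Yannakakis 1991, Fiorini et al. 2015). The matrix on the right side of (9), indexed by $I$ and $J$, has nonnegative rank at least $(3/2)^m$ (Kaibel and Weltge 2015).

The matrices of a given shape with nonnegative rank at most a given number form a closed set. Indeed, we may scale the columns of the left factor to have sum one, after which both factors are bounded along any convergent sequence. Hence, for small enough $\epsilon$, the slack matrix in (9) also has nonnegative rank at least $(3/2)^m$. Every linear formulation then has size at least $(3/2)^m-1$, while the instance has $n=2d(m^2+2m)$ products. $\square$

### 3.3 A Growing Number of Nests

The algorithm in Theorem 1(a) takes time exponential in $d$. Unless $\mathrm P=\mathrm{NP}$, its guarantee for the nested logit model cannot be achieved in time polynomial in $d$.

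**Proposition 10.** *Fix a common dissimilarity parameter $\gamma\in(0,1)$ and $\epsilon\in(0,1)$. If the number $d$ of nests is part of the input, then approximating problem (2) under the nested logit model within $d^{1-\epsilon}$ is NP-hard, even with precedence constraints only.*

*Proof.* Take a graph with vertices $\{1,\ldots,d\}$. Choose rationals $0<a\le a'$ of polynomial length with $d(2a')^\gamma\le1$ and $(a/a')^{1-\gamma}\le1/d$. Nest $k$ contains a main product with weight $a$ and revenue one, and a decoy with weight $a'$ and revenue zero. The main product of nest $k$ may be offered only if the decoys of all neighbors of $k$ are offered. The factor in parentheses in (6) always lies in $[1,2]$.

Given an independent set $I$, offer the main products in $I$ and the decoys outside $I$. The revenue is at least $|I|a^\gamma/2$. Conversely, given a feasible assortment, let $I$ be the set of nests that offer their main product but not their decoy. This set is independent. Every other nest earns at most $a/(a')^{1-\gamma}\le a^\gamma/d$, so the revenue is at most $(|I|+1)a^\gamma$.

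Taking a single vertex if $I$ is empty, we obtain from any $\alpha$-approximation a $4\alpha$-approximation for maximum independent set. That problem is NP-hard to approximate within $d^{1-\epsilon'}$ for every $\epsilon'>0$ (Zuckerman 2007). $\square$

## 4 Conclusions

For channel models satisfying (A1)–(A4), the difficulty of totally unimodular assortment planning is governed by the functions $D_k$. If they are multiples of one affine function, the problem is a linear program. If they are multiples of one concave function, it has an approximation scheme. In every other case, under (T), the approximation threshold is the number $\Gamma>1$ given by (1). Among smooth channel models, only the first case has linear formulations of polynomial size on all instances. In particular, no choice of variables gives such a formulation for the nested logit model with a dissimilarity parameter below one.

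Two questions remain. Our reduction uses transposes of network matrices, and it would be useful to know which narrower families of totally unimodular constraints allow ratios below $\Gamma$. It would also be useful to determine how the threshold depends on the range of the preference weights, especially for nested logit models whose dissimilarity parameters are close but unequal.

## References

Berbeglia, G., Flores, A. and Gallego, G. (2021), The refined assortment optimization problem, arXiv:2102.03043.

Bonnet, É. (2026), Constant-factor hardness of treewidth and related parameters, arXiv:2612.04558.

Davis, J., Gallego, G. and Topaloglu, H. (2013), Assortment planning under the multinomial logit model with totally unimodular constraint structures, Technical report, Cornell University.

Davis, J., Gallego, G. and Topaloglu, H. (2014), 'Assortment optimization under variants of the nested logit model', *Operations Research* **62**(2), 250–273.

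Désir, A., Goyal, V., Segev, D. and Ye, C. (2020), 'Constrained assortment optimization under the Markov chain-based choice model', *Management Science* **66**(2), 698–721.

Désir, A., Goyal, V. and Zhang, J. (2022), 'Capacitated assortment optimization: Hardness and approximation', *Operations Research* **70**(2), 893–904.

Feldman, J. and Topaloglu, H. (2015), 'Capacity constraints across nests in assortment optimization under the nested logit model', *Operations Research* **63**(4), 812–822.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. (2015), 'Exponential lower bounds for polytopes in combinatorial optimization', *Journal of the ACM* **62**(2), Article 17.

Gallego, G. and Topaloglu, H. (2014), 'Constrained assortment optimization for the nested logit model', *Management Science* **60**(10), 2583–2601.

Goyal, V. and Ravi, R. (2013), 'An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set', *Operations Research Letters* **41**(2), 191–196.

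Kaibel, V. and Weltge, S. (2015), 'A short proof that the extension complexity of the correlation polytope grows exponentially', *Discrete & Computational Geometry* **53**(2), 397–401.

Le, C. and Mai, T. (2023), Constrained assortment optimization under the cross-nested logit model, arXiv:2304.08790.

Matsui, T. (1996), 'NP-hardness of linear multiplicative programming and related problems', *Journal of Global Optimization* **9**, 113–119.

Mittal, S. and Schulz, A. S. (2013), 'An FPTAS for optimizing a class of low-rank functions over a polytope', *Mathematical Programming* **141**, 103–120.

OpenAI (2026), Constant-factor hardness of uniform sparsest cut, Preprint, github.com/openai/math.

Papadimitriou, C. H. and Yannakakis, M. (2000), On the approximability of trade-offs and optimal access of web sources, *in* 'Proceedings of FOCS', pp. 86–92.

Pardalos, P. M. and Vavasis, S. A. (1991), 'Quadratic programming with one negative eigenvalue is NP-hard', *Journal of Global Optimization* **1**, 15–22.

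Raghavendra, P. (2008), Optimal algorithms and inapproximability results for every CSP?, *in* 'Proceedings of STOC', pp. 245–254.

Raghavendra, P. and Steurer, D. (2010), Graph expansion and the unique games conjecture, *in* 'Proceedings of STOC', pp. 755–764.

Robertson, N. and Seymour, P. D. (1995), 'Graph minors XIII: The disjoint paths problem', *Journal of Combinatorial Theory, Series B* **63**(1), 65–110.

Rusmevichientong, P., Shmoys, D., Tong, C. and Topaloglu, H. (2014), 'Assortment optimization under the multinomial logit model with random choice parameters', *Production and Operations Management* **23**(11), 2023–2039.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.

Segev, D. (2022), 'Approximation schemes for capacity-constrained assortment optimization under the nested logit model', *Operations Research*, doi:10.1287/opre.2022.2336.

Sumida, M., Gallego, G., Rusmevichientong, P., Topaloglu, H. and Davis, J. (2021), 'Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints', *Management Science* **67**(5), 2845–2869.

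Wu, Y., Austrin, P., Pitassi, T. and Liu, D. (2014), 'Inapproximability of treewidth, one-shot pebbling, and related layout problems', *Journal of Artificial Intelligence Research* **49**, 569–600.

Yannakakis, M. (1991), 'Expressing combinatorial optimization problems by linear programs', *Journal of Computer and System Sciences* **43**(3), 441–466.

Zuckerman, D. (2007), 'Linear degree extractors and the inapproximability of max clique and chromatic number', *Theory of Computing* **3**, 103–128.
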